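# THE MULTIPLIERS OF A LAGRANGEAN RELAXATION OVER A POLYTOPE. SIGN, SIZE AND GROWTH IN NESTED BENDERS DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract** – Benders cuts for a mixed integer subproblem become stronger when its perturbation function is convexified only over the right hand sides that the first stage can produce. We ask what this restriction does to the Lagrange multipliers. The perturbation region is assumed to be a full-dimensional polytope in $\mathbb R^m$, $m\ge2$, on which the perturbation function is finite.

We determine exactly which multipliers monotone or Lipschitz functions can require. Nonnegative multipliers suffice for every subproblem with inequality coupling if and only if each coordinate is bounded from above by a single facet of the region. In the euclidean norm, convexification over any such region multiplies the Lipschitz constant of some function by at least $\sqrt{m/(2\pi e)}$, and the order $\sqrt m$ is best possible. This follows from a sharp inequality between the volume of the multiplier set and the number of flags of the region.

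Finally, we consider $T$-stage problems with 1-Lipschitz costs and nonexpansive transitions, all piecewise linear, convexified over a fixed region. The worst-case multiplier norm is either $T$ or of exact order $\gamma^T$, for an explicit $\gamma>1$. In the euclidean norm the second case always holds.

**Keywords:** Benders decomposition, lagrangean relaxation, perturbation region, convex envelope, Lipschitz constant, flags of a polytope.

## 1. INTRODUCTION

Benders decomposition [1] describes the cost of a subproblem by linear cuts whose slopes are dual variables. If the subproblem has integer variables, its recourse function need not be convex. Cuts can then be obtained from lagrangean duality, as in [6], and they describe the lower convex envelope of that function.

Cerisola and Ramos [3] observed that the envelope improves when it is taken over a *perturbation region*, the set of right hand sides that the first stage can generate. They approximate this region by perturbation cuts and use it in two-stage and nested decomposition. The same device appears as the constraint set of the copy variables in later work on lagrangean cuts [4,5,12].

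Without a perturbation region, the multipliers inherit the slopes of the perturbation function. They are nonnegative for inequality constraints and bounded by any Lipschitz constant of the function. The algorithm of [3] keeps the sign constraint after the region has been introduced. This raises our question: *which multipliers does a given perturbation region require?*

The closest earlier result is due to Laraki [8]. In finite dimension, convexification over a compact convex set preserves Lipschitz continuity with a uniform factor exactly when the set is a polytope. Füllner, Sun and Rebennack [5] study the choice of the copy set, and relate norm-bounded dual problems to the envelope of a regularized value function. Iteration bounds for multistage methods, such as those of [9], take a Lipschitz constant of the cuts as part of the data. We know of no earlier characterization of the regions that preserve signs, no lower bound on Laraki's factor that grows with the dimension for all polytopes, and no determination of its growth over the stages. We give all three.

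Section 2 computes the multiplier set of a region. Section 3 deduces when nonnegative multipliers leave no duality gap, and shows that the convergence proposition of [3] needs an additional hypothesis. Section 4 contains two examples. Section 5 proves the flag inequality and the $\sqrt m$ bound, and Section 6 treats the nested case. Appendix A shows that the bounds of Section 5 are sharp.

## 2. PERTURBATION FUNCTION AND MULTIPLIER SET

### 2.1. Constrained perturbation region

Throughout, $R\subset\mathbb R^m$ is a polytope with nonempty interior, $m\ge2$, and $\theta:R\to\mathbb R$ is lower semicontinuous. The model case is

$$\theta(r)=\min\{dy:\ Ay-b\le r,\ y\in Y\}\tag{2.1}$$

with $Y$ a bounded mixed integer linear set. The dual function and the dual problem at $r_0\in R$ are

$$w(\lambda)=\min_{r\in R}\{\theta(r)+\lambda r\},\qquad\qquad (D)\quad \sup_\lambda\ \{w(\lambda)-\lambda r_0\}.\tag{2.2}$$

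We use the following standard facts [10]. With $\lambda$ free, the value of $(D)$ is the lower convex envelope $\bar\theta(r_0)$. This is the minimum of $\sum\alpha_i\theta(x_i)$ over all convex combinations $r_0=\sum\alpha_ix_i$ in $R$. The function $\bar\theta$ is convex and lower semicontinuous. The optimal multipliers are the negatives of its subgradients, and they exist at interior points.

Call a minimizer in the definition of $w(\lambda)$ a *contact point* of $\lambda$. It follows that $\lambda$ is optimal at $r_0$ if and only if $r_0$ is a convex combination of contact points of $\lambda$.

Prior knowledge about the slopes of $\theta$ is expressed by a convex set $\Lambda$. We assume that $\Lambda$ contains the origin, has nonempty interior, and is polyhedral or compact. Let $\sigma(u)=\sup_{\lambda\in\Lambda}\lambda u$. We call $\theta$ *admissible* if

$$\theta(r)-\theta(x)\le\sigma(x-r)\qquad\text{for all } r,x\in R.\tag{2.3}$$

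For $\Lambda=\mathbb R^m_+$ this says that $\theta$ is nonincreasing, as (2.1) is. For the unit ball of a dual norm it says that $\theta$ is 1-Lipschitz. If $R$ were the whole space, (2.3) would force $w(\lambda)=-\infty$ outside $\Lambda$.

### 2.2. Multiplier set

The *multiplier set* $M$ consists of the vectors that are optimal at some interior point of $R$ for some admissible $\theta$.

For a nonempty face $H$ of $R$, let $N(H)$ be the cone of vectors $\mu$ such that every point of $H$ minimizes $\mu r$ over $R$. It is generated by the inner normals of the facets containing $H$, and $N(R)=\{0\}$. We say that $H$ is *compatible* with $\lambda$ if

$$\lambda\in\Lambda+N(H).\tag{2.4}$$

A family of faces is *spread* if no facet contains all its members.

**Proposition 1.** A vector $\lambda$ belongs to $M$ if and only if the faces compatible with it form a spread family. In particular $\Lambda\subset M$. A closed convex set $\Lambda'$ contains $M$ if and only if the restriction $\lambda\in\Lambda'$ leaves the value of $(D)$ unchanged for every admissible $\theta$ and every $r_0\in R$.

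*Proof.* Let $x$ be a contact point of $\lambda$ for an admissible $\theta$, and let $H$ be the face containing $x$ in its relative interior. For every $r\in R$,

$$0\le\theta(r)-\theta(x)+\lambda(r-x)\le\sup_{\lambda'\in\Lambda}(\lambda-\lambda')(r-x).\tag{2.5}$$

Suppose that $\lambda-\Lambda$ and $N(H)$ are disjoint. Since both are polyhedral or one is compact, they can be strongly separated. So there is $u$ with $\mu u\ge0$ on $N(H)$ and $\sup_{\lambda'\in\Lambda}(\lambda-\lambda')u<0$. The point $r=x+tu$ lies in $R$ for small $t>0$ and violates (2.5). Hence $H$ is compatible with $\lambda$. If an interior point is a convex combination of contact points, the corresponding faces are spread.

Conversely, let $H_1,\dots,H_k$ be spread and compatible with $\lambda$. Choose $\lambda_i\in\Lambda$ with $\lambda-\lambda_i\in N(H_i)$, and any point $x_i$ in the relative interior of $H_i$. Define

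$$\theta(r)=\min_i\,(\lambda-\lambda_i)(r-x_i)-\lambda r.\tag{2.6}$$

This is a minimum of affine functions with gradients $-\lambda_i$, so it is admissible. The function $\theta(r)+\lambda r$ is nonnegative on $R$ and vanishes at every $x_i$. Thus $\lambda$ is optimal at the average of the $x_i$, which lies in no facet. The family $\{R\}$ gives $\Lambda\subset M$.

If $\Lambda'\supset M$, the restricted dual value is a lower semicontinuous convex function that agrees with $\bar\theta$ on the interior of $R$, and hence on $R$. Conversely, suppose that the restricted value equals $\bar\theta$. Then $\bar\theta$ satisfies (2.3) with the support function $\sigma'$ of $\Lambda'$. For $\lambda$ optimal at an interior point $x$, any $u$ and small $t>0$,

$$t\lambda u\le\bar\theta(x-tu)-\bar\theta(x)\le t\sigma'(u).$$

Therefore $\lambda\in\Lambda'$. ∎

### 2.3. Inherited constraints

Call $u\neq0$ a *tangent normal* of $\Lambda$ if it is the outer normal at a boundary point where the supporting hyperplane is unique. The inequalities $\lambda u\le\sigma(u)$, with $u$ a tangent normal, describe $\Lambda$ [10, Theorem 18.8]. A facet of $R$ with inner normal $n$ *blocks* $u$ if $nu>0$. Since $R$ is bounded, at least one facet blocks $u$.

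**Proposition 2.** Let $u$ be a tangent normal of $\Lambda$. The inequality $\lambda u\le\sigma(u)$ holds on $M$ if and only if exactly one facet blocks $u$. Hence $M=\Lambda$ if and only if this is so for every tangent normal.

*Proof.* Suppose that only $F$ blocks $u$. Every $\lambda\in M$ has a compatible face $H\not\subset F$. All generators $n$ of $N(H)$ satisfy $nu\le0$, so (2.4) gives $\lambda u\le\sigma(u)$.

Suppose now that two facets $F_1,F_2$ block $u$, and scale their normals so that $n_1u=n_2u=1$. Let $\lambda_0$ be a boundary point of $\Lambda$ with unique outer normal $u$, and put

$$\lambda=\lambda_0+\varepsilon n_1.\tag{2.7}$$

Then $F_1$ is compatible with $\lambda$. The feasible directions of $\Lambda$ at $\lambda_0$ form a convex cone with closure $\{\mu:\mu u\le0\}$, so they include $n_1-2n_2$. Thus $\lambda-2\varepsilon n_2\in\Lambda$ for small $\varepsilon>0$, and $F_2$ is compatible too. Two distinct facets are spread, so $\lambda\in M$. But $\lambda u=\sigma(u)+\varepsilon$. ∎

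## 3. BENDERS DECOMPOSITION WITH NONNEGATIVE MULTIPLIERS

Consider a linear first stage whose cost depends only on the coupling variables:

$$(P)\qquad z=\min\{cr+\theta(r):\ r\in R\},\tag{3.1}$$

with $\theta$ of the form (2.1) and finite on $R$. Replacing $\theta$ by $\bar\theta$ does not change $z$, so free multipliers leave no gap. The master problem containing all cuts with nonnegative multipliers has value

$$z_+=\min_{r\in R}\{cr+\theta_+(r)\},\qquad\theta_+(r)=\sup_{\lambda\ge0}\{w(\lambda)-\lambda r\}.\tag{3.2}$$

**Proposition 3.** Let $R=\{r:Qr\le q\}$ be an irredundant description and let $\Lambda=\mathbb R^m_+$. The following are equivalent.

1. Every column of $Q$ has exactly one positive entry.
2. $\theta_+=\bar\theta$ for every nonincreasing $\theta$.
3. $z_+=z$ for every problem (3.1) over $R$.

Moreover, if the vertices that maximize strictly positive linear functions do not lie in a common facet, then $M=\mathbb R^m$.

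*Proof.* The tangent normals of $\mathbb R^m_+$ are the negative coordinate directions $-e_j$. Row $i$ of $Q$ blocks $-e_j$ exactly when $Q_{ij}>0$. Propositions 1 and 2 therefore give the equivalence of 1 and 2, and 2 implies 3.

If 1 fails, take $\lambda\in M$ with a negative component and the function (2.6). It has the form $\min_i(\beta_i-\lambda_ir)$ with $\lambda_i\ge0$. This is a function of type (2.1): select $i$ by binary variables, choose $s\le r$ in a box containing $R$, and pay $\beta_i-\lambda_is$.

With $c=\lambda$ we have $z=0$, and $\bar\theta(r_0)+\lambda r_0=0$ at an interior point $r_0$. If $z_+=0$, then $r_0$ minimizes $\theta_+(r)+\lambda r$. Since $\theta_+$ is nonincreasing, comparison with $r_0+te_j$ shows that every component of $\lambda$ is nonnegative. This contradiction gives $z_+<z$.

Finally, if the vertex $v$ maximizes $pr$ with $p>0$, then $-p\in N(v)$. Any $\lambda$ can be written as $(\lambda+tp)-tp$, where $\lambda+tp\ge0$ for large $t$. So $v$ is compatible with every $\lambda$, and Proposition 1 applies. ∎

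**Remark 1.** Condition 1 is the sign pattern of Leontief substitution systems [11]. It holds for boxes and for $\{r\ge0:\sum r_j\le1\}$. It fails as soon as a box is cut by a nonredundant budget constraint that leaves its other facets in place. When some coupling rows are equalities, Proposition 2 gives the same test, column by column, for the remaining multipliers.

**Remark 2.** An outer approximation of $R$ can only lower $w$. When $z_+<z$, no choice of valid perturbation cuts closes the gap while $\lambda\ge0$ is imposed.

## 4. EXAMPLES

### 4.1. A negative multiplier for an inequality

Let $R$ be the triangle with vertices $(0,0)$, $(2,0)$, $(1,1)$, and consider

$$\begin{aligned}\min\ \ &r_1-1.5r_2-4y_1-y_2\\&2y_1\le r_1,\quad y_2\le r_2\\&r\in R,\quad y_1\in\{0,1\},\quad 0\le y_2\le1.\end{aligned}$$

Here $\theta(r)=-r_2$, except that $\theta(2,0)=-4$. Consequently

$$\bar\theta(r)=-2r_1+r_2,\qquad w(\lambda)=\min\{0,\ 2\lambda_1-4,\ \lambda_1+\lambda_2-1\}.$$

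The envelope corresponds to $\lambda=(2,-1)$. For $\lambda\ge0$ and $r\in R$,

$$w(\lambda)-\lambda r\le\tfrac{r_1}{2}(2\lambda_1-4)-\lambda_1r_1=-2r_1,$$

with equality for $\lambda=(2,0)$. So $\theta_+(r)=-2r_1$, and the two master problems give the following results.

| Multipliers | Bound | First stage solution | Its true cost | Duality gap |
|---|---|---|---|---|
| Nonnegative | $-2.5$ | $(1,1)$ | $-1.5$ | $0.5$ |
| Free | $-2$ | $(2,0)$ | $-2$ | $0$ |

The sign constraint used in [3] selects a nonoptimal vertex even though the region is known exactly.

### 4.2. Exponential multipliers in a chain

Let $R=[0,1]^m$ with the euclidean norm, and count the stages backwards from the horizon. Stage 1 costs $1-\max_jr_j$. Every other stage has zero cost and the nonexpansive transition

$$\varphi(r)=m^{-1/2}\,(\max_jr_j)\,(1,\dots,1).$$

The true cost of $T$ stages is $1-m^{-(T-1)/2}\max_jr_j$, which is 1-Lipschitz.

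For $s\ge1$, the envelope of $(1-s\max_jr_j)^+$ over $R$ is $(1-s\sum_jr_j)^+$. Indeed, the latter is a convex minorant, and the two functions agree at the vertices of its two linear pieces. Convexifying over $R$ at every stage therefore gives

$$V_T(r)=\Big(1-m^{(T-1)/2}\sum_jr_j\Big)^+.$$

This function has the correct value 1 at the origin and vanishes at a point at distance $m^{-T/2}$ from it. A cut with multiplier norm at most $K$ proves a bound of at most $Km^{-T/2}$ at the origin. Section 6 shows that, in the euclidean norm, exponential growth occurs over every polytope.

## 5. SIZE OF THE MULTIPLIERS

From now on $\|\cdot\|$ is a norm, $\|\cdot\|_*$ is its dual, and $\Lambda$ is the dual unit ball.

Let $M_0$ be the set of $\lambda$ for which the compatible faces *that contain a minimizer of $\lambda r$ over $R$* form a spread family. Then $\Lambda\subset M_0\subset M$. Both $M_0$ and $M$ are finite unions of closed sets.

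They are also bounded. Otherwise, normalizing an unbounded sequence with a fixed spread family would give a nonzero vector in $N(H)$ for all its members $H$. The minimizing face of that vector would be a proper face containing them all. We may therefore define

$$\kappa=\max_{\lambda\in M}\|\lambda\|_*,\qquad\gamma=\max_{\lambda\in M_0}\|\lambda\|_*,\qquad1\le\gamma\le\kappa.\tag{5.1}$$

By the definition of $M$, $\kappa$ is the best constant in $\operatorname{Lip}\bar\theta\le\kappa\operatorname{Lip}\theta$. The constant $\gamma$ will govern the nested case.

A *flag* of $R$ is a chain of faces of dimensions $0,1,\dots,m-1$. Let $f$ be the number of flags and $\omega_m$ the volume of the euclidean unit ball.

**Proposition 4.** For every norm,

$$\frac{\operatorname{vol}M_0}{\operatorname{vol}\Lambda}\ge\frac{f}{2^m\,m!},\qquad\gamma^{m-1}\ge\frac{f}{2^m\,m!}.\tag{5.2}$$

For the euclidean norm,

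$$\operatorname{vol}M_0\ge\frac f{m!},\qquad\gamma^{m-1}\ge\frac f{m!\,\omega_m},\qquad\kappa\ge\gamma\ge\sqrt{\frac m{2\pi e}}.\tag{5.3}$$

If in addition some vertex lies on exactly $m$ facets, the euclidean constant satisfies $\gamma\ge\sqrt m/2$.

### 5.1. Outline of the method

We attach a set of multipliers to each flag. These sets are pairwise disjoint, and each is parametrized by $m$ distance functions that increase along the flag. Distance functions are 1-Lipschitz, so the parametrization gives a lower bound on volume. This last idea is that of Besicovitch's inequality for cubes [2]. Here the parametrization is triangular, and Fubini's theorem is enough.

Let $C$ be a pointed polyhedral cone. Write $C^*$ for the linear functionals on its span that are nonnegative on $C$, measured in the dual of the restricted norm. For a proper face $G$ and $\lambda\in C^*$ define

$$D^C_G(\lambda)=\min\{\|\lambda-\mu\|_*:\ \mu\in C^*,\ \mu x=0\text{ for some }x\in C\setminus G\},\tag{5.4}$$

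and put $D^C_C=\infty$. The point $x$ may be taken on an extreme ray. So (5.4) is the distance to a finite union of faces of $C^*$, and it is 1-Lipschitz. Directly from the definition,

$$D^C_{G\cap G'}=\min\{D^C_G,D^C_{G'}\}.\tag{5.5}$$

We write $\lambda|F$ for the restriction of $\lambda$ to the span of a face $F$.

### 5.2. Proof of the flag inequality

**Lemma 1.** If $F$ is a facet of $C$, $G$ is a proper face of $F$ and $\lambda\in C^*$, then

$$D^C_G(\lambda)=\min\{D^C_F(\lambda),\ D^F_G(\lambda|F)\}.$$

*Proof.* Take $\mu$ and $x$ attaining the left side. If $x\notin F$, they are feasible for $D^C_F$. If $x\in F$, then $\mu|F$ and $x$ are feasible for $D^F_G$, and restriction does not increase norms. Hence the left side is at least the minimum.

Clearly $D^C_G\le D^C_F$. Now let $\nu\in F^*$ attain $\rho=D^F_G(\lambda|F)$. By the Hahn–Banach theorem, $\nu$ has an extension $\mu$ with $\|\mu-\lambda\|_*=\rho$. If $\mu\in C^*$, then $D^C_G(\lambda)\le\rho$.

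Otherwise, let $\mu'$ be the last point of the segment from $\lambda$ to $\mu$ that belongs to $C^*$. It vanishes on an extreme ray on which $\mu$ is negative. This ray lies outside $F$, because $\nu\in F^*$. Again $D^C_G(\lambda)\le\|\lambda-\mu'\|_*\le\rho$. ∎

**Lemma 2.** Let $F$ be a facet of $C$ and let $n\in C^*$ be the functional of norm one that vanishes on $F$. The extensions in $C^*$ of a given $\nu\in F^*$ form a half-line $\lambda^0+tn$, $t\ge0$. Along it, $D^C_F$ starts at zero, is 1-Lipschitz in $t$, and tends to infinity.

*Proof.* The extensions of $\nu$ form a line with direction $n$, and $n$ is positive on the extreme rays outside $F$. So there is a first extension $\lambda^0$ that is nonnegative on all these rays. It vanishes on one of them, which gives $D^C_F(\lambda^0)=0$. Finally, $D^C_F(\lambda)$ is at least the minimum of $\lambda x$ over the unit generators $x$ of these rays, and this tends to infinity. ∎

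Fix a flag $\Phi$ with vertex $v$, and let $C$ be the cone generated by $R-v$. Then $C^*=N(v)$, and $\Phi$ corresponds to a chain of faces

$$\{0\}=F_0\subset F_1\subset\dots\subset F_m=C.$$

Define

$$\rho_k(\lambda)=D^{F_k}_{F_{k-1}}(\lambda|F_k),\qquad E_\Phi=\{\lambda\in C^*:\ 0<\rho_1<\dots<\rho_m\}.\tag{5.6}$$

Repeated use of Lemma 1 gives $D^C_{F_{k-1}}=\min\{\rho_k,\dots,\rho_m\}$. On $E_\Phi$ this equals $\rho_k$.

**Lemma 3.** The sets $E_\Phi$ are pairwise disjoint. Every $\lambda\in E_\Phi$ with $\rho_m(\lambda)\le1$ belongs to $M_0$.

*Proof.* Let $\lambda\in E_\Phi$. Since $D^C_{F_0}(\lambda)>0$, the functional $\lambda$ is positive on $C\setminus\{0\}$. So $v$ is its unique minimizer over $R$, and $\lambda$ determines $C$.

By (5.5), for each $s\ge0$ there is a smallest face $G(s)$ with $D^C_{G(s)}(\lambda)>s$. This face grows with $s$. Put $\rho_0=0$ and $\rho_{m+1}=\infty$. We claim that

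$$G(s)=F_k\qquad\text{for }\rho_k\le s<\rho_{k+1}.$$

The inclusion $G(s)\subset F_k$ follows from $D^C_{F_k}=\rho_{k+1}>s$, and it settles $k=0$. For $k\ge1$, induction gives $G(s)\supset G(\rho_{k-1})=F_{k-1}$. Equality is impossible because $D^C_{F_{k-1}}=\rho_k\le s$. This proves the claim, so $\lambda$ determines $\Phi$.

If $\rho_m\le1$, then $G(1)=C$, and so $D^C_F(\lambda)\le1$ for every facet $F$ of $C$. Take $\mu$ attaining this distance. The face of $R$ minimizing $\mu$ contains $v$, is compatible with $\lambda$, and is not contained in the facet of $R$ corresponding to $F$. A facet that misses $v$ does not contain it either. These faces are therefore spread. ∎

*Proof of Proposition 4.* Let $n_k$ be the functional of Lemma 2 for the pair $F_{k-1}\subset F_k$. Choose a unit vector $u_k$ in the span of $F_k$ with $n_ku_k=1$, and use the coordinates $y_k=\lambda u_k$. Then $\lambda|F_k$ is determined by $y_1,\dots,y_k$, and increasing $y_k$ by $t$ adds $tn_k$ to it.

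Let $W_k(s)$ be the measure, in these coordinates, of

$$\{\nu\in F_k^*:\ 0<\rho_1<\dots<\rho_k<s\}.$$

We have $W_1(s)=s$. A 1-Lipschitz function of one variable does not increase measure. So by Lemma 2, above a point with $\rho_{k-1}<s$, the values of $y_k$ for which $\rho_{k-1}<\rho_k<s$ have measure at least $s-\rho_{k-1}$. Fubini's theorem gives

$$W_k(s)\ge\int_0^sW_{k-1}(t)\,dt,\qquad\text{hence}\qquad W_k(s)\ge\frac{s^k}{k!}.\tag{5.7}$$

Volume equals measure in the $y$ coordinates divided by $|\det(u_1,\dots,u_m)|$. Since $\Lambda$ lies in the cube $|y_k|\le1$, the conversion factor is at least $\beta=2^{-m}\operatorname{vol}\Lambda$. In the euclidean case the $u_k$ are orthonormal, and we take $\beta=1$ instead. Lemma 3 and (5.7) now give

$$\operatorname{vol}M_0\ge\frac{f\beta}{m!}.\tag{5.8}$$

Next, take any $\nu\in F_{m-1}^*$ with $0<\rho_1<\dots<\rho_{m-1}<1$. On its half-line of extensions, consider the last point with $\rho_m=1$. By Lemma 3 this point has norm at most $\gamma$, and all later points belong to $E_\Phi$. The norm is 1-Lipschitz along the half-line and tends to infinity. Hence the later points with norm between $\gamma$ and $\gamma+\tau$ have measure at least $\tau$. Integrating over $\nu$ and summing over the flags,

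$$\big((\gamma+\tau)^m-\gamma^m\big)\operatorname{vol}\Lambda\ge\frac{f\beta\,\tau}{(m-1)!}.$$

Letting $\tau\to0$ gives

$$\gamma^{m-1}\ge\frac{f\beta}{m!\operatorname{vol}\Lambda}.\tag{5.9}$$

Inequalities (5.8) and (5.9) yield (5.2) and the first two parts of (5.3).

Every $k$-dimensional polytope has at least $k+1$ facets, so $f\ge(m+1)!$. In the euclidean case it follows that

$$\gamma^m\ge\gamma^{m-1}\ge\frac1{\omega_m}\ge\Big(\frac m{2\pi e}\Big)^{m/2}.$$

Finally, suppose that $v$ lies on exactly $m$ facets, with euclidean unit inner normals $a_1,\dots,a_m$. For any index set $I$, the vector $\lambda_I=\sum_{i\in I}a_i$ is minimized at $v$. It is within distance one of the cone generated by any $m-1$ of the $a_i$. All edges at $v$ are therefore compatible with it, and $\lambda_I\in M_0$. The mean of $\|\lambda_I\|^2$ over all $I$ is $(m+\|\sum_ia_i\|^2)/4\ge m/4$. ∎

## 6. NESTED BENDERS DECOMPOSITION

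Consider a chain of $T$ stages, counted backwards from the horizon, with state in $R$. Stage $t$ has finitely many modes $a$. Each mode has a 1-Lipschitz cost $g_{ta}:R\to\mathbb R$ and a nonexpansive transition $\varphi_{ta}:R\to R$. Both are piecewise linear, so each stage is a mixed integer linear problem. Put

$$(B_tV)(r)=\min_a\{g_{ta}(r)+V(\varphi_{ta}(r))\}.\tag{6.1}$$

The true recourse functions $\theta_t$ and the functions $V_t$ described by all nested lagrangean cuts over $R$ are

$$\theta_t=B_t\theta_{t-1},\qquad V_t=\overline{B_tV_{t-1}},\qquad\theta_0=V_0=0.\tag{6.2}$$

Since $\operatorname{Lip}B_tV\le\operatorname{Lip}V+1$, we always have $\operatorname{Lip}\theta_T\le T$.

Let $K_T$ be the supremum of $\operatorname{Lip}V_T$ over all such chains. Each $V_T$ is piecewise linear. Inside one of its full-dimensional pieces the optimal multiplier is unique and has norm $\operatorname{Lip}V_T$, so no rule for selecting among optimal multipliers avoids it.

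**Proposition 5.** Fix $R$ and the norm.

1. If every tangent normal of $\Lambda$ is blocked by exactly one facet, then $K_T=T$.
2. Otherwise the constant $\gamma$ of (5.1) exceeds 1, and there is $c_1$, depending only on $R$ and the norm, such that

$$\gamma^T\le K_T\le c_1\gamma^T\qquad\text{for all }T\ge1.\tag{6.3}$$

Case 2 holds for every $R$ in the euclidean norm. It holds for every norm if $R$ has more than $2m$ facets.

The proof uses three lemmas. We write $\operatorname{osc}\theta=\max_R\theta-\min_R\theta$.

**Lemma 4.** If two facets block a tangent normal of $\Lambda$, then $\gamma>1$.

*Proof.* Use the notation of (2.7). The dual norm is differentiable on a dense set, and its gradient is continuous on that set [10, Theorem 25.5]. The functionals with a unique minimizer over $R$ form an open dense cone. So we may move $\lambda_0$ slightly on the boundary of $\Lambda$ until it has a unique minimizer $v$, while its normal $u$ remains unique and blocked by $F_1$ and $F_2$.

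*Case a.* $v\in F_1\cap F_2$. The vector (2.7) is minimized at $v$ and compatible with both facets. So it belongs to $M_0\setminus\Lambda$.

*Case b.* One of the facets, say $F_1$, misses $v$. Let $t$ be the least nonnegative number for which $\lambda=\lambda_0+tn_1$ has a minimizer on $F_1$. Then $t>0$. For smaller values of $t$ the minimizing vertices lie outside $F_1$, so the minimizing face $G$ of $\lambda$ is not contained in $F_1$.

The faces $G$ and $F_1$ are thus spread. Both are compatible with $\lambda$ and both contain a minimizer. Since $\lambda u>\sigma(u)$, again $\lambda\in M_0\setminus\Lambda$. ∎

**Lemma 5.** There is $c_0$, depending only on $R$ and the norm, such that every Lipschitz function satisfies

$$\operatorname{Lip}\bar\theta\le\gamma\operatorname{Lip}\theta+c_0\operatorname{osc}\theta.$$

*Proof.* Assume that $\theta$ is not constant, and put $L=\operatorname{Lip}\theta$ and $h=\operatorname{osc}\theta$. Let $\lambda$ be optimal at an interior point. By the proof of Proposition 1, it has contact points $x_i$ in spread faces $H_i$ with $\lambda\in L\Lambda+N(H_i)$.

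Contact implies $\lambda(x_i-r)\le h$ on $R$. Choose a vertex $v_i$ of $H_i$ with $\lambda v_i\le\lambda x_i$. Then $\lambda$ violates by at most $h$ each inequality of the system

$$\mu(v_i-v)\le0\qquad\text{for all }i\text{ and all vertices }v.$$

Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system by a constant times the largest violation. Only finitely many such systems arise from $R$. So there is a solution $\mu$ with $\|\mu-\lambda\|_*\le ch$, where $c$ depends only on $R$ and the norm.

Every $H_i$ contains a minimizer of $\mu$, and $\mu\in(L+ch)\Lambda+N(H_i)$. Hence $\mu/(L+ch)\in M_0$, which gives $\|\lambda\|_*\le\gamma(L+ch)+ch$. ∎

**Lemma 6.** For every $\delta>0$ there is a piecewise linear 1-Lipschitz function $\psi:R\to[0,\delta]$ with $\operatorname{Lip}\bar\psi\ge\gamma$.

*Proof.* Take $\lambda\in M_0$ of norm $\gamma$, and translate $R$ so that $\min_R\lambda r=0$. The faces of its spread family contain minimizers, so the points $x_i$ in (2.6) can be chosen with $\lambda x_i\le\delta$. With $\theta$ as in (2.6), put

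$$\psi=\delta+\max\{-\delta,\min\{\theta,0\}\}.$$

Since $-\lambda r\le0$ on $R$, we have $\psi(r)\ge\delta-\lambda r$, with equality at every $x_i$. Thus $\lambda$ is optimal for $\psi$ at the average of the $x_i$, an interior point. ∎

*Proof of Proposition 5.* In case 1, Proposition 2 gives $\kappa=1$, so $K_T\le T$. Identity transitions and a common linear cost of norm one give equality.

In case 2, Lemma 4 gives $\gamma>1$. The operator $B_t$ increases oscillation by at most $\operatorname{diam}R$, and convexification does not increase it. By Lemma 5, the constants $L_t=\operatorname{Lip}V_t$ satisfy

$$L_t\le\gamma(L_{t-1}+1)+c_0\,t\operatorname{diam}R.$$

Dividing by $\gamma^t$ and summing gives the upper bound, with

$$c_1=\sum_{t\ge1}(\gamma+c_0\,t\operatorname{diam}R)\,\gamma^{-t}<\infty.$$

For the lower bound, give stage 1 a cost from Lemma 6, so that $L_1\ge\gamma$. Suppose that $t-1$ stages have been built. Since $V_{t-1}$ is piecewise linear, there is a segment $[r',r'']\subset R$ of some length $\delta>0$ on which it is affine and increases by $L_{t-1}\delta$. Take $\psi$ from Lemma 6 for this $\delta$. Give stage $t$ zero cost and the transition

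$$\varphi_t(r)=r'+\frac{\psi(r)}\delta\,(r''-r').$$

This map is piecewise linear and nonexpansive, and $B_tV_{t-1}=V_{t-1}(r')+L_{t-1}\psi$. Therefore $L_t\ge\gamma L_{t-1}$, which proves (6.3).

In the euclidean norm every $u\ne0$ is a tangent normal. Two facets with linearly independent normals block a common $u$, so case 2 holds.

For a general norm, the tangent normals are symmetric and span $\mathbb R^m$, because $\Lambda$ is symmetric and bounded. Choose a basis $u_1,\dots,u_m$ among them. Every facet blocks one of the $2m$ vectors $\pm u_i$. If there are more than $2m$ facets, two of them block the same vector. ∎

**Remark 3.** In the lower bound construction the true recourse functions are all 1-Lipschitz, so the growth comes entirely from convexification. One may also add to every stage a mode with the identity transition and a large constant cost. This changes none of the functions (6.2). If the initial state ranges over $R$, it makes $R$ the exact shadow of every stage in the sense of [3]. The same applies to Example 4.2.

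## 7. CONCLUSIONS

For a full-dimensional polytope on which the perturbation function is finite, the multipliers required by the constrained lagrangean relaxation are determined by the normal cones of the region. Nonnegative multipliers suffice for all subproblems exactly when the region has the Leontief sign pattern. Otherwise, the multiplier of each column with more than one positive entry must be left free in order to recover every envelope.

Norm bounds are also lost. In the euclidean norm every region amplifies some Lipschitz constant by a factor of order at least $\sqrt m$, and the lower bound grows with the number of flags. In chains with Lipschitz costs and nonexpansive transitions, the worst-case multipliers grow either linearly or at the exact exponential rate $\gamma$.

We have not found the best constant in the $\sqrt m$ bound for arbitrary polytopes. Asymptotically it lies between $1/\sqrt{2\pi e}$ and $1/2$, and it equals $1/2$ among regions with a simple vertex. Nonconvex perturbation regions, such as discrete copy sets, are not covered.

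## 8. REFERENCES

[1] J.F. Benders, *Partitioning procedures for solving mixed-variables programming problems*, Numerische Mathematik 4, 238–252 (1962).

[2] A.S. Besicovitch, *On two problems of Loewner*, Journal of the London Mathematical Society 27, 141–144 (1952).

[3] S. Cerisola and A. Ramos, *A finite Benders decomposition algorithm for mixed integer problems. Resolution through parametric branch and bound*, Instituto de Investigación Tecnológica, Universidad Pontificia Comillas.

[4] R. Chen and J. Luedtke, *On generating Lagrangian cuts for two-stage stochastic integer programs*, INFORMS Journal on Computing 34, 2332–2349 (2022).

[5] C. Füllner, X.A. Sun and S. Rebennack, *On Lipschitz regularization and Lagrangian cuts in multistage stochastic mixed-integer linear programming*, Optimization Online (2024).

[6] A.M. Geoffrion, *Generalized Benders decomposition*, Journal of Optimization Theory and Applications 10, 237–260 (1972).

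[7] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards 49, 263–265 (1952).

[8] R. Laraki, *On the regularity of the convexification operator on a compact set*, Journal of Convex Analysis 11, 209–234 (2004).

[9] V. Leclère, *SDDP has polynomial iteration complexity in the horizon*, arXiv:2610.12713 (2026).

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[11] A.F. Veinott, *Extreme points of Leontief substitution systems*, Linear Algebra and its Applications 1, 181–194 (1968).

[12] J. Zou, S. Ahmed and X.A. Sun, *Stochastic dual dynamic integer programming*, Mathematical Programming 175, 461–502 (2019).

## APPENDIX A

### A.1. The cube

Let $R=[0,1]^m$, so that $f=2^mm!$. Each of the vectors $\pm e_j$ is blocked by one facet. The first half of the proof of Proposition 2 does not use tangency. It gives $M\subset[-1,1]^m$ for both the $\ell_1$ norm and the euclidean norm.

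Hence both inequalities in (5.2) are equalities for the $\ell_1$ norm, and the volume inequality in (5.3) is an equality. In the euclidean case the closed set $M_0$ must then fill $[-1,1]^m$, so $\gamma=\kappa=\sqrt m$. Example 4.2 therefore has the largest possible growth rate over the cube.

### A.2. The regular simplex

Let $R$ be the convex hull of the coordinate vectors $e_0,\dots,e_m$ of euclidean $\mathbb R^{m+1}$, viewed in its affine hull. Multipliers are vectors with zero sum. If $\lambda\in M$, each vertex lies in a compatible face, since otherwise the opposite facet would contain all such faces. Thus

$$\lambda(e_i-r)\le\|e_i-r\|\qquad\text{for all }i\text{ and all }r\in R.\tag{A.1}$$

Suppose that $\lambda\ne0$ and let $\lambda_i$ be its largest component. Put $p_j=\lambda_i-\lambda_j$, $S_1=\sum p_j$ and $S_2=\sum p_j^2$. Taking $r=p/S_1$ in (A.1) gives $S_2^2\le S_1^2+S_2$. Therefore

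$$\|\lambda\|^2=S_2-\frac{S_1^2}{m+1}\le\frac{S_2(m+2-S_2)}{m+1}\le\frac{(m+2)^2}{4(m+1)}.$$

Together with Proposition 4, this gives

$$\frac{\sqrt m}2\le\gamma\le\kappa\le\frac{m+2}{2\sqrt{m+1}}.$$

So the order $\sqrt m$ in (5.3) cannot be improved.

### A.3. Regions with many facets

Let $g$ be convex on $[0,1]$, with $g(0)=0$ and $k$ linear pieces of slopes $1/k,2/k,\dots,1$. Put

$$R=\Big\{(x,t)\in[0,1]^{m-1}\times\mathbb R:\ \sum_jg(x_j)\le t\le m\Big\}.$$

This region has $k^{m-1}$ lower facets, so $f\ge k^{m-1}$. Use the $\ell_1$ norm, take $\lambda\in M$, and write $\alpha=\lambda_m$. By Proposition 1, the minimizers of the vectors $\mu$ with $\|\mu-\lambda\|_\infty\le1$ do not all lie in one facet. This excludes each of the following cases.

*Case a.* $\alpha<-1$. All minimizers have $t=m$.

*Case b.* $|\lambda_j|>|\alpha|+2$ for some $j<m$. Then $\mu_j$ has a fixed sign and $|\mu_j|>|\mu_m|$. All minimizers have $x_j$ at the same end of $[0,1]$.

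*Case c.* $\alpha>8k$ and case b does not hold. Then

$$\Big|\frac{\mu_j}{\mu_m}-\frac{\lambda_j}\alpha\Big|\le\frac{2\alpha+2}{\alpha(\alpha-1)}<\frac1{2k}.$$

Each ratio $-\mu_j/\mu_m$ stays in an interval containing at most one slope of $g$. So each minimizing $x_j$ stays in one piece of $g$, and all minimizers lie in one lower facet.

It follows that $\gamma\le\kappa\le8k+2\le10f^{1/(m-1)}$. Changing the norm changes $\kappa$ by a factor independent of $k$. The exponent $m-1$ in (5.2) and (5.3) is therefore best possible in every fixed dimension.
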